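# Maximization of functions of traces on the Stiefel manifold: Exact eigenvalue patterns of local and global maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization of
$$\Psi\big(\operatorname{tr}(V^{\rm H}A_1V),\dots,\operatorname{tr}(V^{\rm H}A_nV)\big)$$
over the real or complex Stiefel manifold of $m\times\ell$ matrices. Here the $A_i$ are Hermitian, and $\Psi$ is a $C^2$ function without critical points on an open convex set that contains all values of the traces. A maximizer is an eigenbasis of a matrix $E(V)$, associated with its eigenvalues in some positions $\pi_1<\dots<\pi_\ell$ counted from the largest. We determine exactly which positions occur as the $A_i$ vary. Let $d=\sum_i(\pi_i-i)$, let $\beta=1$ in the real case and $\beta=2$ in the complex case, and let $q$ be the largest number of negative eigenvalues of the Hessian of $\Psi$ on a tangent space of a level set. The positions occur at a local maximizer if and only if $\beta d\le q$, and at a global maximizer if and only if $d=0$ or $\beta d\le q-1$. For a sum of $N$ trace ratios, $q=N-1$. The real case with $N=2$ contains the theorem of Zhang and Li (2014) on global maximizers and sharpens their condition for local maximizers.

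**Keywords** trace ratio, Stiefel manifold, nonlinear eigenvalue problem, optimality condition, Schubert variety, Morse theory

**MSC(2020)** 65F15, 90C26, 15A18, 58E05

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $\beta=\dim_{\mathbb R}\mathbb F$, and let $1\le \ell<m$. The subject of this paper is the problem
$$\max_{V\in\mathbb F^{m\times \ell},\ V^{\rm H}V=I_\ell} f(V),\qquad f(V):=\Psi\big(\operatorname{tr}(V^{\rm H}A_1V),\dots,\operatorname{tr}(V^{\rm H}A_nV)\big).\tag{1.1}$$
We make two assumptions throughout.

- $\Psi$ is a real $C^2$ function on a nonempty open convex set $\Omega\subset\mathbb R^n$, and $\nabla\Psi\neq0$ on $\Omega$.
- The matrices $A_1,\dots,A_n\in\mathbb F^{m\times m}$ are *admissible*: they are Hermitian, and the vector of traces in (1.1) lies in $\Omega$ for every feasible $V$.

The model case is the real problem
$$\max_{V^\top V=I_\ell}\left\{\frac{\operatorname{tr}(V^\top AV)}{\operatorname{tr}(V^\top BV)}+\operatorname{tr}(V^\top CV)\right\},\qquad B\succ0,\tag{1.2}$$
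studied by Zhang [14] for $\ell=1$ and by Zhang and Li [16] for all $\ell$. Its KKT condition, like that of (1.1), is a nonlinear eigenvalue problem
$$E(V)V=V[V^{\rm H}E(V)V],\qquad E(V):=\sum_{i=1}^n(\partial_i\Psi)\,A_i,\tag{1.3}$$
where the partial derivatives are evaluated at the traces of $V$. A solution $V$ is an eigenbasis of $E(V)$ for eigenvalues $\lambda_{\pi_1}\ge\dots\ge\lambda_{\pi_\ell}$, with $\pi_1<\dots<\pi_\ell$ chosen as small as possible in case of ties. We call $\pi=(\pi_1,\dots,\pi_\ell)$ the *pattern* of $V$ and put
$$d(V):=|\pi|:=\sum_{i=1}^\ell(\pi_i-i).$$
We call $V$ *dominant* if $d(V)=0$, that is, if it belongs to the $\ell$ largest eigenvalues. The pattern matters because a self-consistent-field iteration for (1.3) has to be told which eigenvalues to follow.

The main theorem of [16] (Theorem 4.1 there) states that every global maximizer of (1.2) is dominant. For local maximizers, [16, Theorem 3.1] gives $\lambda_{\pi_1}\ge\lambda_{2\ell}$. Zhang and Chang [15] later used the S-lemma to treat the vector case $\ell=1$ for sums of two and three Rayleigh quotients and for certain longer sums. Dominance is also known for convex outer functions, by work of Bai and Lu [4] and of Li [10]. Li's framework allows further terms such as $\operatorname{tr}(V^\top D)$, but its convex compositions do not include (1.2). See also Lu [11] for convex minimization over the numerical range, and Ayral et al. [3] for a quadratic Grassmann problem, where dominance is called the Aufbau principle. In quadratic programming, Peng and Yuan [13] and Chen and Yuan [5] proved related results in which a Lagrangian matrix has at most one negative eigenvalue. Topological methods for quadratic maps go back to Agrachev [1].

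We show that the possible patterns are governed by one integer. The *index* of $\Psi$ is
$$q:=\max_{x\in\Omega}\ \max\big\{\dim \mathcal N:\ \mathcal N\subset\nabla\Psi(x)^\perp\text{ is a subspace on which }\nabla^2\Psi(x)\text{ is negative definite}\big\}.\tag{1.4}$$
Under the two assumptions above, our contributions are as follows.

(1) Every global maximizer of (1.1) is dominant or satisfies $\beta d(V)\le q-1$ (Theorem 4.1). Every local maximizer satisfies $\beta d(V)\le q$ (Theorem 3.1). The local bound is a dimension count. The gain of one at global maximizers is the main result, and its proof is topological.

(2) Nothing more can be said about the pattern. For each $\Psi$, $m$ and $\ell$, every pattern allowed by these bounds occurs for suitable admissible matrices (Theorem 5.1). In particular, global maximizers are dominant for all admissible matrices if and only if $q\le\beta$.

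(3) For a sum of trace ratios whose positive definite denominator matrices span a space of dimension $s$, the index is $s-1$ (Corollary 6.1). Thus the conclusion of Zhang and Li holds for any number of ratios if $s\le2$, and over $\mathbb C$ if $s\le3$. It can fail for three real or four complex ratios. Problem (1.2) has $q=1$, and its local maximizers have the pattern $(1,\dots,\ell)$ or $(1,\dots,\ell-1,\ell+1)$.

The instances of (3) with $\ell=1$ overlap with [14, 15], and we claim no novelty for the cases treated there.

Section 2 derives the first and second order conditions. Sections 3 and 4 treat local and global maximizers, and Section 5 shows that the bounds are attained. Section 6 applies the results to trace ratios. Section 7 explains how to improve a KKT point that violates the global bound, and Section 8 concludes.

**Notation.** $\mathbb O^{m\times\ell}$ is the feasible set of (1.1), and $\mathcal R(V)$ is the column space of $V$. Eigenvalues are listed in descending order. $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the operator norm. $\mathcal H$ is the real vector space of Hermitian matrices in $\mathbb F^{m\times m}$, and $\mathcal H_c=\{X\in\mathcal H:\operatorname{tr}X=c\}$. We write $\phi_A(V)=\operatorname{tr}(V^{\rm H}AV)$. Homology is singular homology with coefficients in $\mathbb Z_2$.

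## 2 First and second order optimality conditions

The objective depends on $V$ only through the projector $VV^{\rm H}$. Put
$$\mathcal G=\{VV^{\rm H}:V\in\mathbb O^{m\times\ell}\},\qquad \mathcal D=\{X\in\mathcal H_\ell:0\preceq X\preceq I\},$$
$$\tau(X)=\big(\operatorname{tr}(A_1X),\dots,\operatorname{tr}(A_nX)\big)^\top,\qquad F=\Psi\circ\tau .$$
Diagonalization shows that $\mathcal D$ is the convex hull of $\mathcal G$. Hence $\tau(\mathcal D)\subset\Omega$, and $F$ is $C^2$ on a neighborhood of $\mathcal D$. We have $f(V)=F(VV^{\rm H})$ and $F'(VV^{\rm H})[Y]=\operatorname{tr}(E(V)Y)$.

The index enters the necessary conditions only through the following lemma.

**Lemma 2.1.** *There is a constant $L>0$ with the following property. For each $X\in\mathcal D$ there is a subspace $\mathcal S_X\subset\mathcal H_0$ of codimension at most $q$ such that*
$$F''(X)[Y,Y]\ge-L\,\|Y\|\,\big|F'(X)[Y]\big|\qquad\text{for all }Y\in\mathcal S_X.\tag{2.1}$$

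*Proof.* Let $g$ and $H$ be the gradient and the Hessian of $\Psi$ at $\tau(X)$. Let $\mathcal N\subset g^\perp$ be spanned by the eigenvectors with negative eigenvalues of the compression of $H$ to $g^\perp$. Then $\dim\mathcal N\le q$. Set $\mathcal S_X=\{Y\in\mathcal H_0:\tau(Y)\perp\mathcal N\}$.

For $Y\in\mathcal S_X$, let $y=\tau(Y)$, and let $y_0$ be the orthogonal projection of $y$ onto $g^\perp$. Then $y_0\perp\mathcal N$, so $y_0^\top Hy_0\ge0$. Therefore
$$F''(X)[Y,Y]=y^\top Hy\ge(y-y_0)^\top H(y+y_0)\ge-2\|H\|_2\,\|y\|\,\frac{|g^\top y|}{\|g\|}.$$
Here $g^\top y=F'(X)[Y]$ and $\|y\|\le\|\tau\|_2\|Y\|$. The quotient $\|H\|_2/\|g\|$ is continuous, hence bounded, on the compact set $\tau(\mathcal D)$. □

### 2.1 First order condition

Let $V$ be a local maximizer, and write $P=VV^{\rm H}$ and $E=E(V)$. For skew-Hermitian $K$, the derivative of $F(e^{tK}Pe^{-tK})$ at $t=0$ is $\operatorname{tr}((PE-EP)K)$, and it must vanish. Taking $K=PE-EP$ gives $PE=EP$, which is equivalent to (1.3). Any feasible solution of (1.3) is called a *KKT point*.

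At a KKT point we fix orthonormal eigenvectors $\boldsymbol u_1,\dots,\boldsymbol u_m$ of $E$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, such that $\boldsymbol u_{\pi_1},\dots,\boldsymbol u_{\pi_\ell}$ span $\mathcal R(V)$. Among equal eigenvalues, the vectors in $\mathcal R(V)$ come first. Regarding $\pi$ as a set, define the set of *inversions*
$$\mathcal I=\{(j,k):j\notin\pi,\ k\in\pi,\ j<k\}=\{(j,k):j\notin\pi,\ k\in\pi,\ \lambda_j>\lambda_k\}.$$
Exactly $\pi_i-i$ inversions have $k=\pi_i$, so $|\mathcal I|=d(V)$. We also put
$$h(X)=F'(P)[X-P]=\operatorname{tr}(E(X-P)).$$

### 2.2 Second order condition

Consider the matrices
$$Z=\sum_{(j,k)\in\mathcal I}z_{jk}\,\boldsymbol u_j\boldsymbol u_k^{\rm H},\qquad z_{jk}\in\mathbb F.\tag{2.2}$$
Let $\mathcal T\subset\mathcal H_0$ be the space of all $Z+Z^{\rm H}$. Its real dimension is $\beta d(V)$.

**Lemma 2.2.** *If $V$ is a local maximizer, then $F'(P)$ vanishes on $\mathcal T$, and $F''(P)$ is negative definite on $\mathcal T$.*

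*Proof.* Let $Y=Z+Z^{\rm H}$. In the basis $\{\boldsymbol u_j\}$, the matrix $E$ is diagonal and $Y$ has zero diagonal. Hence $\operatorname{tr}(EY)=0$.

Let $K=Z-Z^{\rm H}$ and $X(t)=e^{tK}Pe^{-tK}$. From $ZP=Z$ and $PZ=0$ we get $X'(0)=Y$ and $X''(0)=2(ZZ^{\rm H}-Z^{\rm H}Z)$. So
$$0\ge\frac{{\rm d}^2}{{\rm d}t^2}F(X(t))\Big|_{t=0}=F''(P)[Y,Y]+2\sum_{(j,k)\in\mathcal I}(\lambda_j-\lambda_k)|z_{jk}|^2 .$$
The last sum is positive when $Z\ne0$. □

## 3 A sharp necessary condition for local maximizers

**Theorem 3.1.** *Every local maximizer $V$ of (1.1) satisfies $\beta d(V)\le q$. If equality holds, then $\mathcal H_0=\mathcal T\oplus\mathcal S_P$.*

*Proof.* If $Y\in\mathcal T\cap\mathcal S_P$, then $F'(P)[Y]=0$, so (2.1) gives $F''(P)[Y,Y]\ge0$. By Lemma 2.2, $Y=0$. Hence $\beta d(V)=\dim\mathcal T\le\operatorname{codim}\mathcal S_P\le q$, and both claims follow. □

Since $\pi_i-i$ is nondecreasing in $i$, a bound $d(V)\le d$ implies that $\pi_i=i$ for $i\le\ell-d$ and that $\pi_\ell\le\ell+d$. It therefore controls all $\ell$ eigenvalues, whereas [16, Theorem 3.1] controls only the largest of them.

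## 4 A sharp necessary condition for global maximizers

**Theorem 4.1.** *Every global maximizer $V$ of (1.1) satisfies*
$$d(V)=0\qquad\text{or}\qquad\beta d(V)\le q-1 .$$

By Theorem 3.1, only the case $\beta d(V)=q\ge1$ has to be excluded. Zhang and Li move one column of $V$ around a circle and use the algebraic form of (1.2) to find a better point on it. We replace the circle by a closed manifold of dimension $q$. If this manifold contained no better point, it would represent a nonzero homology class of a sublevel set of $F$, and we show that no such class exists.

The manifold is the standard resolution of a Schubert variety, as in Kempf and Laksov [9]. Part (iii) of the next lemma is a quantitative form of the inequality of Hersch and Zwahlen [8].

**Lemma 4.2.** *Let $V$ be a KKT point with $d(V)\ge1$, and let $\gamma=\min_{(j,k)\in\mathcal I}(\lambda_j-\lambda_k)>0$. There are a compact connected smooth manifold $\Sigma$ without boundary, of dimension $\beta d(V)$, a smooth map $\sigma:\Sigma\to\mathcal G$, and a point $z_0\in\Sigma$ such that*

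(i) *$\sigma^{-1}(P)=\{z_0\}$;*

(ii) *the derivative of $\sigma$ at $z_0$ is an isomorphism onto $\mathcal T$;*

(iii) *$h(\sigma(z))\ge\frac\gamma2\|\sigma(z)-P\|^2$ for all $z\in\Sigma$.*

*Proof.* Let $\mathcal U_k=\operatorname{span}\{\boldsymbol u_1,\dots,\boldsymbol u_k\}$. Let $\Sigma$ be the set of chains of $\mathbb F$-subspaces
$$\mathcal W_1\subset\dots\subset\mathcal W_\ell,\qquad\dim\mathcal W_i=i,\qquad\mathcal W_i\subset\mathcal U_{\pi_i},$$
and let $\sigma$ send a chain to the orthogonal projector onto $\mathcal W_\ell$. Given $\mathcal W_{i-1}$, with $\mathcal W_0=\{0\}$, choosing $\mathcal W_i$ means choosing a line in $\mathcal U_{\pi_i}/\mathcal W_{i-1}$. Thus $\Sigma$ is an iterated bundle with fibers $\mathbb{FP}^{\pi_i-i}$. It is a compact connected manifold of real dimension $\beta d(V)$.

(i) If $\mathcal W_\ell=\mathcal R(V)$, then $\mathcal W_i$ lies in $\mathcal R(V)\cap\mathcal U_{\pi_i}=\operatorname{span}\{\boldsymbol u_{\pi_1},\dots,\boldsymbol u_{\pi_i}\}$. By dimension it equals this space. Call the resulting chain $z_0$.

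(ii) For $Z$ as in (2.2), the spaces $(I+Z)\operatorname{span}\{\boldsymbol u_{\pi_1},\dots,\boldsymbol u_{\pi_i}\}$ form a point of $\Sigma$. This point depends smoothly on $Z$ and equals $z_0$ for $Z=0$. Its image under $\sigma$ is $P+Z+Z^{\rm H}+O(\|Z\|^2)$. So the range of the derivative contains $\mathcal T$, and $\dim\mathcal T=\dim\Sigma$.

(iii) Given a chain, choose orthonormal vectors $\boldsymbol w_i\in\mathcal W_i$. Its image is $X=\sum_i\boldsymbol w_i\boldsymbol w_i^{\rm H}$. Since $\boldsymbol w_i\in\mathcal U_{\pi_i}$,
$$h(X)=\sum_{i=1}^\ell\sum_{j\le\pi_i}(\lambda_j-\lambda_{\pi_i})|\boldsymbol u_j^{\rm H}\boldsymbol w_i|^2\ge\gamma\sum_{i=1}^\ell\|(I-P)\boldsymbol w_i\|^2=\gamma\operatorname{tr}((I-P)X)=\frac\gamma2\|X-P\|^2 .\qquad\square$$

The second lemma follows the classical method, used by Andreotti and Frankel [2] and in Gromov's treatment of partial convexity [6], of deducing the vanishing of homology from a bound on Morse indices. We need the following fact [12, Theorems 3.1 and 3.2, Remark 3.3].

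> Let $G$ be a smooth Morse function with compact sublevel sets, all of whose critical points have index at most $q$. If $s<s'$ are regular values, then up to homotopy $\{G\le s'\}$ is obtained from $\{G\le s\}$ by attaching finitely many cells of dimension at most $q$.

In this situation $H_{q+1}(\{G\le s'\},\{G\le s\})=0$. Hence the map $H_q(\{G\le s\})\to H_q(\{G\le s'\})$ is injective.

**Lemma 4.3.** *Let $q\ge1$, let $\rho$ be a smooth concave function on $\mathcal H_\ell$, and suppose that*
$$\mathcal O=\{X\in\mathcal H_\ell:0\prec X\prec I,\ \rho(X)>0\}$$
*is nonempty. Then $H_q(\mathcal O\cap\{F<t\})=0$ for every $t\in\mathbb R$.*

*Proof.* The set $\mathcal O$ is bounded, convex and open in $\mathcal H_\ell$. On $\mathcal O$ define
$$\psi(X)=\tfrac12\|X\|^2-\log\det X-\log\det(I-X)-\log\rho(X),\qquad\varphi=e^{\kappa\psi},\qquad\kappa=L^2 .$$
The function $\psi$ is smooth and bounded below, tends to $+\infty$ at the boundary of $\mathcal O$, and satisfies $\psi''[Y,Y]\ge\|Y\|^2$. So, for all $Y\in\mathcal H_0$,
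$$\varphi''[Y,Y]-L\|Y\|\,|\varphi'[Y]|\ge\kappa\varphi\big(\|Y\|^2+L^2\psi'[Y]^2-L\|Y\|\,|\psi'[Y]|\big)\ge c\|Y\|^2,\tag{4.1}$$
where $c=\frac\kappa2\inf\varphi>0$.

Take a $q$-cycle in $\mathcal O\cap\{F<t\}$, with compact support $\mathcal Z$. Choose $t'<t$ and $\varepsilon>0$ such that $F+\varepsilon\varphi<t'$ on $\mathcal Z$. Then choose $\theta>0$ so small that
$$(L+1)\theta<\varepsilon c,\qquad t'+\theta<t,\qquad F+\varepsilon\varphi+\theta<t'\ \text{ on }\mathcal Z .$$
There is a smooth function $\widetilde F$ near $\mathcal D$ with these two properties:

- $\widetilde F-F$ and its first two derivatives have norm at most $\theta$ on $\mathcal D$;
- $G=\widetilde F+\varepsilon\varphi$ is a Morse function on $\mathcal O$.

To obtain it, mollify $F$ and add a small generic linear function, using Sard's theorem. The sublevel sets of $G$ are compact.

Let $X$ be a critical point of $G$. Then $|F'(X)[Y]|\le\varepsilon|\varphi'(X)[Y]|+\theta\|Y\|$ for all $Y\in\mathcal H_0$. For $Y\in\mathcal S_X$, (2.1) and (4.1) give
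$$G''(X)[Y,Y]\ge\varepsilon\varphi''(X)[Y,Y]-L\|Y\|\big(\varepsilon|\varphi'(X)[Y]|+\theta\|Y\|\big)-\theta\|Y\|^2\ge\big(\varepsilon c-(L+1)\theta\big)\|Y\|^2 .$$
Thus $G''(X)$ is positive definite on $\mathcal S_X$, and the Morse index of $X$ is at most $q$.

Pick a regular value $s\in(t',t-\theta)$ of $G$. Since $F\le G+\theta$,
$$\mathcal Z\subset\{G\le s\}\subset\mathcal O\cap\{F<t\}.$$
Because $\mathcal O$ is convex and $q\ge1$, the cycle bounds a chain in $\mathcal O$. That chain has compact support, so it lies in $\{G\le s'\}$ for some regular value $s'>s$. By the injectivity noted above, the cycle already bounds in $\{G\le s\}$. □

*Proof of Theorem 4.1.* Suppose that $V$ is a global maximizer with $\beta d(V)=q\ge1$. Subtract a constant from $\Psi$ so that $F(P)=0$. Take $\Sigma$, $\sigma$, $z_0$ and $\gamma$ from Lemma 4.2, and put
$$\eta=\gamma/4,\qquad\rho(X)=h(X)-\eta\|X-P\|^2,$$
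$$\mathcal C=\{X\in\mathcal D:\rho(X)\ge0\},\qquad\mathcal K_t=\{X\in\mathcal C:F(X)\le t\}.$$
The sets $\mathcal K_t$ are compact. Lemma 4.2(iii) and the global maximality of $V$ give $\sigma(\Sigma)\subset\mathcal K_0$. Let $[\Sigma]\in H_q(\Sigma)$ be the fundamental class. We reach a contradiction in two steps.

*Step 1: $\sigma_*[\Sigma]=0$ in $H_q(\mathcal K_t)$ for every $t>0$.*

Let $\mathcal O$ be the set in Lemma 4.3 for this $\rho$. For $z\ne z_0$, Lemma 4.2(i) and (iii) give $\rho(\sigma(z))>0$. Moving $\sigma(z)$ slightly toward $(\ell/m)I$ therefore produces a point $X_*\in\mathcal O$.

The maps $\sigma_s=(1-s)\sigma+sX_*$ take values in $\mathcal O$ for $0<s\le1$. If $s_0>0$ is small, then $F\circ\sigma_s<t$ for all $s\in[0,s_0]$. So $\sigma$ is homotopic within $\mathcal K_t$ to a map into $\mathcal O\cap\{F<t\}\subset\mathcal K_t$. Lemma 4.3 gives the claim.

*Step 2: $\sigma_*[\Sigma]\ne0$ in $H_q(\mathcal K_t)$ for some $t>0$.*

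By Theorem 3.1, each $X\in\mathcal H_\ell$ can be written uniquely as
$$X=P+Y+W,\qquad Y\in\mathcal T,\quad W\in\mathcal S_P .$$
Suppose that $W\in\mathcal S_P$ and $P+W\in\mathcal C$. Then $F'(P)[W]\ge\eta\|W\|^2$. For $\|W\|\le1/L$, Taylor's formula and (2.1) give
$$F(P+W)\ge\big(1-\tfrac L2\|W\|\big)F'(P)[W]-o(\|W\|^2)\ge\tfrac\eta2\|W\|^2-o(\|W\|^2).$$
Hence there is $r>0$ such that
$$P+W\notin\mathcal K_0\qquad\text{whenever }W\in\mathcal S_P,\ 0<\|W\|\le r.\tag{4.2}$$
The compact sets $\{X\in\mathcal K_t:\|Y\|\le t,\ \|W\|=r\}$ decrease as $t\downarrow0$, and by (4.2) their intersection is empty. Fix $t>0$ for which this set is empty.

Let $S^q$ be the sphere obtained from the ball $\{Y\in\mathcal T:\|Y\|\le t\}$ by collapsing its boundary to a point $*$. Define $p:\mathcal K_t\to S^q$ by
$$p(X)=\begin{cases}Y,&\text{if }\|Y\|\le t\text{ and }\|W\|\le r,\\ *,&\text{if }\|Y\|\ge t\text{ or }\|W\|\ge r.\end{cases}$$
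Both cases describe closed subsets of $\mathcal K_t$. By the choice of $t$, they overlap only where $\|Y\|=t$, and there the two formulas agree. So $p$ is continuous.

If $p(\sigma(z))=0$, then $\sigma(z)=P+W\in\mathcal K_0$ with $\|W\|\le r$. By (4.2), $W=0$, and so $z=z_0$ by Lemma 4.2(i). Near $z_0$, the map $p\circ\sigma$ is the $\mathcal T$-component of $\sigma-P$. By Lemma 4.2(ii), it is a local diffeomorphism there. Excision now shows that $p\circ\sigma$ induces an isomorphism
$$H_q(\Sigma,\Sigma\setminus\{z_0\})\to H_q(S^q,S^q\setminus\{0\}).$$
The class $[\Sigma]$ maps to the nonzero element of the first group [7, Theorem 3.26]. Consequently $p_*\sigma_*[\Sigma]\ne0$, which proves Step 2 and contradicts Step 1. □

**Remark 4.4.** The necessary conditions extend to $C^2$ functions $\Psi$ that have critical points. Apply them to $\Psi(x)+x_{n+1}$ with $A_{n+1}=0$. This function has no critical points, and the tangent spaces of its level sets are graphs over $\mathbb R^n$. Its index is therefore the largest number of negative eigenvalues of $\nabla^2\Psi$ on $\Omega$.

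## 5 Every allowed pattern occurs

**Theorem 5.1.** *Fix $\mathbb F$, $\Psi$, $m$, $\ell$ and integers $1\le\pi_1<\dots<\pi_\ell\le m$.*

(a) *There are admissible matrices for which (1.1) has a local maximizer with pattern $\pi$ if and only if $\beta|\pi|\le q$.*

(b) *There are admissible matrices for which (1.1) has a global maximizer with pattern $\pi$ if and only if $|\pi|=0$ or $\beta|\pi|\le q-1$.*

*The matrices can be chosen so that $E(V)$ has simple eigenvalues and $VV^{\rm H}$ is a strict local maximizer of $F$ on $\mathcal G$ in (a), and the unique global maximizer in (b).*

*Proof.* Necessity is the content of Theorems 3.1 and 4.1. For sufficiency, let $V$ consist of the columns of $I_m$ with indices in $\pi$, and let $P=VV^{\rm H}$. Put $\Lambda=\operatorname{diag}(m-1,\dots,1,0)$, and define linear functions on $\mathcal H$ by
$$\delta(X)=\operatorname{tr}((I-P)X),\qquad h_0(X)=\operatorname{tr}(\Lambda X)-\operatorname{tr}(\Lambda P)\operatorname{tr}(X)/\ell .$$
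Let $\xi_1,\dots,\xi_{\beta|\pi|}$ be the real parts, and for $\mathbb F=\mathbb C$ also the imaginary parts, of the entries $X_{jk}$ with $j\notin\pi$, $k\in\pi$, $j<k$. All these functions vanish at $P$. On $\mathcal G$ we have $\delta(X)=\frac12\|X-P\|^2$.

*An inequality on $\mathcal G$.* Partition $X\in\mathcal G$ and $\Lambda$ into blocks, with block 1 indexed by $\pi$ and block 2 by its complement. The matrices $X_{22}$ and $I-X_{11}$ are positive semidefinite with trace $\delta$, and
$$h_0=\operatorname{tr}(\Lambda_2X_{22})-\operatorname{tr}(\Lambda_1(I-X_{11})).$$
It follows that $|h_0|\le m\delta$, and that $h_0\le-\delta$ when $|\pi|=0$.

From $X^2=X$ we obtain
$$X_{22}=X_{21}X_{21}^{\rm H}+X_{22}^2,\qquad I-X_{11}=X_{21}^{\rm H}X_{21}+(I-X_{11})^2 .$$
Substituting these and dropping a nonpositive term gives
$$h_0\le\sum_{j\notin\pi,\,k\in\pi}(k-j)|X_{jk}|^2+(m-1)\|X_{22}\|^2\le m\sum_{i=1}^{\beta|\pi|}\xi_i^2-\|X_{21}\|^2+(m-1)\|X_{22}\|^2 .$$
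Since $\|X_{21}\|^2=\delta-\|X_{22}\|^2$ and $\|X_{22}\|\le\delta$, we conclude that
$$h_0\le m\Big(\sum_{i=1}^{\beta|\pi|}\xi_i^2+\delta^2\Big)-\delta\qquad\text{on }\mathcal G.\tag{5.1}$$

*The matrices.* In case (a), and in case (b) with $|\pi|=0$, set $\nu=\beta|\pi|$. In case (b) with $|\pi|\ge1$, set $\nu=\beta|\pi|+1$ and $\xi_\nu=\delta$. In every case $\nu\le q$.

Choose $x_0\in\Omega$ attaining the maximum in (1.4), and let $g=\nabla\Psi(x_0)$ and $H=\nabla^2\Psi(x_0)$. There are vectors $y_1,\dots,y_\nu\in g^\perp$ with $y_i^\top Hy_i=-2m$ and $y_i^\top Hy_j=0$ for $i\ne j$. For $\varepsilon>0$, define Hermitian matrices $A_1,\dots,A_n$ through the linear map
$$\tau(X)=\frac{\operatorname{tr}X}{\ell}\,x_0+\varepsilon\sum_{i=1}^\nu\xi_i(X)\,y_i+\varepsilon^2h_0(X)\,\frac g{\|g\|^2}.\tag{5.2}$$
They are admissible for small $\varepsilon$, and $\tau(P)=x_0$. Since $\operatorname{tr}(E(V)X)=g^\top\tau(X)$, the matrix $E(V)$ equals $\varepsilon^2\Lambda$ plus a multiple of $I$. So $V$ is a KKT point with pattern $\pi$, and the eigenvalues of $E(V)$ are simple.

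*Maximality.* On $\mathcal G$, both $\xi_i$ and $h_0$ are $O(\sqrt\delta)$. Hence $\|\tau(X)-x_0\|=O(\varepsilon\sqrt\delta)$, and Taylor's formula at $x_0$ gives
$$F(X)-F(P)=\varepsilon^2\Big[h_0-m\sum_{i=1}^\nu\xi_i^2+o(1)\,\delta\Big],$$
where $o(1)\to0$ as $\varepsilon\to0$, uniformly in $X\in\mathcal G$. Fix $\varepsilon$ so that $|o(1)|\le\frac12$.

In case (b), the bracket is at most $-\delta/2$ on all of $\mathcal G$. This follows from (5.1), or from $h_0\le-\delta$ if $|\pi|=0$. In case (a), (5.1) shows that the bracket is at most $m\delta^2-\delta/2$, which is negative for $0<\delta<1/(2m)$. □

The pattern $(1,\dots,\ell-1,\ell+1)$ has $|\pi|=1$ and exists for all $\ell<m$. This gives the following characterization.

**Corollary 5.2.** *Fix $\mathbb F$, $\Psi$, $m$ and $\ell$. All global maximizers of (1.1) are dominant for all admissible matrices if and only if $q\le\beta$. The same holds for all local maximizers if and only if $q\le\beta-1$.*

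## 6 Sums of trace ratios

Let $A_1,\dots,A_N$ be Hermitian and $B_1,\dots,B_N\succ0$. Consider
$$f(V)=\sum_{i=1}^N\frac{\phi_{A_i}(V)}{\phi_{B_i}(V)},\qquad E(V)=\sum_{i=1}^N\left[\frac{A_i}{\phi_{B_i}(V)}-\frac{\phi_{A_i}(V)}{\phi_{B_i}(V)^2}B_i\right].\tag{6.1}$$

**Corollary 6.1.** *Let $s$ be the dimension of the real span of $B_1,\dots,B_N$. Every local maximizer of (6.1) satisfies $\beta d(V)\le s-1$. Every global maximizer is dominant or satisfies $\beta d(V)\le s-2$.*

*Conversely, for given $N$, $m$ and $\ell$, every pattern with $\beta|\pi|\le N-1$ occurs at a local maximizer of some function (6.1). Every pattern with $\beta|\pi|\le N-2$ occurs at a global maximizer of some such function.*

*Proof.* Expand the $B_i$ in a basis of their span. This puts $f$ in the form (1.1) with
$$\Psi(a,x)=\sum_{i=1}^N\frac{a_i}{b_i(x)},\qquad\Omega=\mathbb R^N\times\{x\in\mathbb R^s:b_i(x)>0\text{ for all }i\},$$
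where the linear forms $b_i$ span the dual of $\mathbb R^s$. The gradient does not vanish, and the matrix in (1.3) is the one in (6.1). We show that $q=s-1$.

Let $r_i=a_i/b_i(x)$. The derivatives of $r_i$ in a direction $(\alpha,y)$ are
$$r_i'=\frac{\alpha_i-r_ib_i(y)}{b_i(x)},\qquad r_i''=-2r_i'\,\frac{b_i(y)}{b_i(x)} .$$
The directions with $y=tx$, $t\in\mathbb R$, form a subspace of codimension $s-1$. On it $\Psi''=-2t\Psi'$, so $\Psi''$ vanishes on its intersection with $\nabla\Psi^\perp$. Hence $q\le s-1$.

At a point with $a=0$, consider the directions with $\alpha_i=b_i(y)$ and $\sum_ib_i(y)/b_i(x)=0$. They form a subspace of $\nabla\Psi^\perp$ of dimension $s-1$. On it $\Psi''=-2\sum_i(b_i(y)/b_i(x))^2$ is negative definite. Hence $q=s-1$, and Theorems 3.1 and 4.1 give the bounds.

For the converse, apply Theorem 5.1 with $s=N$ and $b_i(x)=x_i$. By (5.2), each denominator matrix is a positive multiple of $I$ plus $O(\varepsilon)$. It is therefore positive definite for small $\varepsilon$. □

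For instance, global maximizers are dominant for any number of ratios with denominators $B+\mu_iI\succ0$, since then $s\le2$. With three independent real denominators, dominance can fail.

**Example 6.2.** For unit vectors $\boldsymbol v=(v_1,v_2)^\top\in\mathbb R^2$, let
$$f(\boldsymbol v)=\frac{2v_1v_2}{v_1^2+v_1v_2+v_2^2}+\frac{3v_1^2}{2v_1^2+v_2^2}-\frac{2v_1^2+2v_1v_2}{v_1^2+v_2^2}.$$
Put $\delta=v_1^2$ and $\xi=v_1v_2$, so that $\xi^2+\delta^2=\delta$ and $|\xi|\le\frac12$. Then
$$f=\delta-\frac{2\xi^2}{1+\xi}-\frac{3\delta^2}{1+\delta}\le\delta-\frac43(\xi^2+\delta^2)=-\frac\delta3 .$$
The global maximizers are thus $\pm(0,1)^\top$. At these points $E=\operatorname{diag}(1,0)$, so they belong to the smallest eigenvalue.

**Example 6.3** (Problem (1.2)). Here $\Psi=a/b+c$. The Hessian of $a/b$ has negative determinant, so $q=1$ by the computation in Remark 4.4. Theorem 4.1 recovers [16, Theorem 4.1]. By Theorem 5.1(a), the patterns of real local maximizers are exactly
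$$(1,\dots,\ell)\qquad\text{and}\qquad(1,\dots,\ell-1,\ell+1).$$
In the complex version of (1.2), every local maximizer is dominant.

**Example 6.4.** Let $\Psi=a/b^\theta+\chi(c_1,\dots,c_k)$, where $b>0$, $\theta\in\mathbb R$, and $\chi$ is convex and $C^2$. The Hessian of $a/b^\theta$ has a zero diagonal entry, so it has at most one negative eigenvalue. Hence $q\le1$. For $B\succ0$, every global maximizer of
$$\frac{\phi_A(V)}{\phi_B(V)^\theta}+\chi\big(\phi_{C_1}(V),\dots,\phi_{C_k}(V)\big)$$
is therefore dominant.

## 7 Making progress at a KKT point

A KKT point that violates Theorem 4.1 can be improved by solving a problem whose size does not depend on $m$ or $\ell$.

**Proposition 7.1.** *Let $p=\max\{1,\lceil q/\beta\rceil\}$, and let $V$ be a KKT point of (1.1) with $d(V)\ge p$. There is a set $\mathcal J$ of at most $p+1$ indices with the following property. Put $U=[\boldsymbol u_j]_{j\in\mathcal J}$, $V_0=[\boldsymbol u_k]_{k\in\pi\setminus\mathcal J}$ and $\ell'=|\mathcal J\cap\pi|$. Then*
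$$\max_{Q\in\mathbb O^{|\mathcal J|\times\ell'}}f([V_0,UQ])>f(V).$$

*Proof.* Regard the inversions as the edges of a graph. If $(j,k)\in\mathcal I$, then $(j,\pi_\ell)\in\mathcal I$, so these edges form a connected graph. Choose a connected subgraph with $p$ edges, and let $\mathcal J$ be its vertex set. Then $|\mathcal J|\le p+1$ and $1\le\ell'<|\mathcal J|$.

The function $Q\mapsto f([V_0,UQ])$ has the form (1.1), with the same $\Psi$ and the admissible matrices $U^{\rm H}A_iU+\phi_{A_i}(V_0)I/\ell'$. Let $Q_0$ be such that $[V_0,UQ_0]$ spans $\mathcal R(V)$. At $Q_0$, the matrix in (1.3) is $U^{\rm H}E(V)U$ plus a multiple of $I$. So $Q_0$ is a KKT point with at least $p$ inversions. Since $p\ge1$ and $\beta p\ge q$, Theorem 4.1 shows that $Q_0$ is not a global maximizer. □

For (1.2), two eigenvectors suffice, and the computation is explicit. It also yields a lower bound on the eigenvalue gap. We use the identity [16, Lemma 4.2], valid for all feasible $J$ and $V$:
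$$\phi_B(J)\,[f(J)-f(V)]=\phi_B(V)\,[\phi_{E}(J)-\phi_{E}(V)]+[\phi_B(J)-\phi_B(V)]\,[\phi_C(J)-\phi_C(V)],\tag{7.1}$$
where $E=E(V)$.

**Proposition 7.2.** *Let $V$ be a global maximizer of the real problem (1.2), and let $\boldsymbol v\in\mathcal R(V)$ and $\boldsymbol u\perp\mathcal R(V)$ be unit vectors. Put*
$$\boldsymbol b=\begin{bmatrix}2\boldsymbol u^\top B\boldsymbol v\\ \boldsymbol u^\top B\boldsymbol u-\boldsymbol v^\top B\boldsymbol v\end{bmatrix},\qquad\boldsymbol c=\begin{bmatrix}2\boldsymbol u^\top C\boldsymbol v\\ \boldsymbol u^\top C\boldsymbol u-\boldsymbol v^\top C\boldsymbol v\end{bmatrix}.$$
*Then*
$$\boldsymbol v^\top E\boldsymbol v-\boldsymbol u^\top E\boldsymbol u\ge\frac{\|\boldsymbol b\|\,\|\boldsymbol c\|+\boldsymbol b^\top\boldsymbol c}{2\phi_B(V)}\ge0.\tag{7.2}$$
*In particular, the choice $\boldsymbol v=\boldsymbol u_\ell$, $\boldsymbol u=\boldsymbol u_{\ell+1}$ gives a lower bound on $\lambda_\ell-\lambda_{\ell+1}$.*

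*Proof.* Let $\boldsymbol z=(\cos\theta,\sin\theta)^\top$ and $\boldsymbol w=\boldsymbol v\cos\theta+\boldsymbol u\sin\theta$. Choose a feasible $J$ with $JJ^\top=VV^\top-\boldsymbol v\boldsymbol v^\top+\boldsymbol w\boldsymbol w^\top$. Then $\phi_B(J)-\phi_B(V)=(\boldsymbol b^\top\boldsymbol z)\sin\theta$, and similarly for $C$. Since $\boldsymbol u^\top E\boldsymbol v=0$, (7.1) becomes
$$f(J)-f(V)=\frac{\sin^2\theta}{\phi_B(J)}\Big[(\boldsymbol b^\top\boldsymbol z)(\boldsymbol c^\top\boldsymbol z)-\phi_B(V)\big(\boldsymbol v^\top E\boldsymbol v-\boldsymbol u^\top E\boldsymbol u\big)\Big].\tag{7.3}$$
The bracket is nonpositive when $\sin\theta\ne0$, and by continuity for all $\theta$. The maximum of $(\boldsymbol b^\top\boldsymbol z)(\boldsymbol c^\top\boldsymbol z)$ over unit vectors $\boldsymbol z$ is the largest eigenvalue of $\frac12(\boldsymbol b\boldsymbol c^\top+\boldsymbol c\boldsymbol b^\top)$. That eigenvalue is $\frac12(\|\boldsymbol b\|\|\boldsymbol c\|+\boldsymbol b^\top\boldsymbol c)$. □

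Identity (7.3) holds at every KKT point. If (7.2) fails there, take a unit eigenvector for the largest eigenvalue of the $2\times2$ matrix above. Every unit vector $\boldsymbol z$ close enough to it with $\sin\theta\ne0$ strictly increases $f$. This step does not require the assumption $(\boldsymbol u^\top B\boldsymbol v)(\boldsymbol u^\top C\boldsymbol v)\neq0$ used in [16, Section 5].

## 8 Concluding remarks

For a $C^2$ outer function without critical points on an open convex domain, the index (1.4) determines exactly which eigenvalue patterns occur at local and global maximizers of (1.1) as the matrices vary. The theorem of Zhang and Li is an instance of the real case $q=1$, and over $\mathbb R$ this is the largest index for which dominance always holds.

For a given instance, the bounds are necessary conditions and do not certify optimality. We have not analyzed the convergence of self-consistent-field iterations. We have also not treated objectives containing terms such as $\operatorname{tr}(V^{\rm H}D)$, which do not depend on $VV^{\rm H}$ alone. It would be interesting to know whether a similar classification holds for them.
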